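\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hx}{\hat{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\dH}{d_{\mathrm{H}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Stable Algorithms Cannot Compute the Discrete-Prior MAP Estimate in Noisy Random Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector approximate survey propagation (VASP) was conjectured to compute the postulated maximum a posteriori (MAP) estimate in cubic time whenever the one-step replica symmetry breaking (1RSB) ansatz holds. We examine this claim in the proportional limit of the linear model, with Gaussian noise of any fixed variance, a Gaussian postulated likelihood, and a postulated prior on a finite alphabet. The matrix is rotationally invariant with a bounded, non-flat spectrum, and may be multiplied by a well-conditioned correlation matrix. Without any replica ansatz, we prove that the MAP estimate has a competitor that differs in a positive fraction of the $N$ symbols and costs only $O(1)$ more. As a result, no algorithm that is stable under noise perturbations of norm $O(1)$ computes the estimate. Approximating it in mean square requires polynomials of degree $\Omega(N)$ in the observation, even after unlimited preprocessing of the matrix. For maximum likelihood detection, the success probability of every stable algorithm tends to zero. VASP is stable when it runs for a fixed number of iterations with clipped variances and empirically convergent messages. For general postulated priors, we show that the zero-temperature form of the 1RSB ansatz itself bounds the error of every stable algorithm from below. For BPSK and a well-conditioned rotationally invariant matrix at high signal-to-noise ratio, the unpredictable fraction of symbols is, to exponential order, the square of the single-user error probability.
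\end{abstract}

\section{Introduction}

Approximate message passing (AMP) \cite{dmm} and its vector form VAMP \cite{vamp} reduce high-dimensional estimation to a sequence of scalar denoising problems. Their fixed points match the replica symmetric (RS) predictions of statistical physics, even when the postulated model differs from the true one \cite{tk}. For MAP estimation with a discrete prior, however, replica calculations have long indicated that the RS description is inadequate \cite{tanaka,bereyhi}. This has motivated algorithms that pass surveys instead of beliefs \cite{kabashima,asp,gasp}.

Chen, Zhang and Zhu \cite{vasp} extended this approach to correlated matrices. The state evolution (SE) of their VASP algorithm has the 1RSB saddle points of \cite{tk} as its fixed points. They conjectured that if the 1RSB ansatz is valid and the SE reaches the right fixed point, then VASP computes the postulated MAP estimate in the large system limit. The conjecture is repeated for any number of RSB steps in \cite{kvasp}. It would give a cubic-time average-case solution to a problem that includes maximum likelihood (ML) detection in multiple-input multiple-output (MIMO) systems. That problem is NP-hard in the worst case \cite{verdu}, and sphere decoding needs exponential expected time for it \cite{jalden}.

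In this paper, we study the conjecture in the model on which VASP was tested:
\begin{align}
y=Hx_0+w,\qquad w\sim\mathcal{N}(0,\sigma^2I_M),\qquad H\in\mathbb{R}^{M\times N}.
\end{align}
The estimator postulates Gaussian noise of variance $v_{\mathsf F}$ and a product prior with marginal $q$. Neither has to be correct. The postulated MAP estimate $\hx=\hx(y)$ minimizes
\begin{align}
\cE(x)=\frac12\|y-Hx\|^2+\sum_{i=1}^N\rho(x_i),\qquad \rho=-v_{\mathsf F}\log q+\text{const}.
\end{align}
When $q$ is uniform on a finite alphabet, we take $\rho=0$ on the alphabet, and $\hx$ is the ML detector. Our main object is the set of low-lying states
\begin{align}
\cS_t=\{x:\cE(x)\le\cE(\hx)+t\}.
\end{align}
The cost is of order $N$, whereas $t$ will be of order one.

Our contributions are threefold.

(i) For a finite alphabet and the matrices of Assumption~\ref{as:model}, at every fixed noise level and dimension ratio, $\cS_t$ contains a vector at Hamming distance $\Omega(N)$ from $\hx$. The failure probability is exponentially small in $\min(t,N)$ (Theorem~\ref{th:gap}). No model mismatch is needed.

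(ii) In the same setting, no stable algorithm computes $\hx$, and polynomials need degree $\Omega(N)$ to approximate it. For ML detection, stable algorithms fail with probability tending to one (Theorem~\ref{th:hard}). This covers VASP under Assumption~\ref{as:vasp}, for any Parisi parameter and any number of RSB steps. For general priors, we show that the premise of the conjecture, in the form of Definition~\ref{def:rsb} with a positive width, contradicts its conclusion (Theorem~\ref{th:rsb}).

(iii) For BPSK and well-conditioned rotationally invariant matrices, we find the exact exponent of the obstruction as $\sigma\to0$ (Theorem~\ref{th:snr}).

Several earlier results are close to ours. For Gaussian designs, the RS formula for non-convex estimators has been proved under a stability condition \cite{vilucchio}. The SE of VAMP has been established for discontinuous denoisers, with fixed points that are stationary points of the cost \cite{lap}. The limiting ground state energy of rotationally invariant Ising models is given in \cite{openai}. For the Sherrington--Kirkpatrick model, there are theorems on disorder chaos, on multiple valleys with an energy tolerance of $o(N)$, and on infinite-step RSB \cite{chatterjee,chl,acz}. These results do not resolve energy gaps of order one. Such gaps are understood for the pure spherical $p$-spin model \cite{sz}, and they are predicted for Ising spins by the theory of equilibrium avalanches \cite{lmw}. We know of no earlier proof for a quadratic cost on a discrete set.

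The use of instability to rule out algorithms is due to \cite{gjw,ams,hs}, among others. In particular, \cite{hs} excludes polynomials of degree $o(N)$ for finding gapped local optima of spin glasses. That a survey averages over states instead of selecting one is part of the cavity picture \cite{mp}. Our results show that no stable procedure can make the selection.

The proof of (i) is related in spirit to the stability argument of Palmer and Pond \cite{pp}. A discrete estimate can respond to the noise only by jumping. A random matrix acts almost isotropically on jumps that change few symbols. We give an integration by parts identity which shows that an isotropic response is impossible unless the spectrum is flat. Large jumps must therefore be frequent.

The paper is organized as follows. Section~\ref{sec:setup} states the assumptions and defines stability. Section~\ref{sec:gap} proves the existence of distant low-lying states. Section~\ref{sec:hard} derives the limits on algorithms. Section~\ref{sec:snr} treats high signal-to-noise ratio (SNR), and Section~\ref{sec:concl} concludes. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\dH$ is the Hamming distance, $\mathsf{D}(\lambda)$ is the diagonal matrix with diagonal $\lambda$, and $\odot$ is the entrywise product. Positive constants $c,C$ do not depend on $N$ and may change from line to line. The numbered constants $c_0,\dots,c_3,C_0$ depend only on the alphabet and on the constant $K$ of Assumption~\ref{as:model}. An event holds with overwhelming probability (w.o.p.) if its probability is at least $1-\ee^{-cN}$ for all large $N$.

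\section{Reformulation of the Conjecture}\label{sec:setup}

\subsection{Revisit to the Model and to VASP}

\begin{assumption}[Model]\label{as:model}
The parameters $\sigma$, $v_{\mathsf F}$ and $q$ are fixed, and there is a constant $K\ge1$ such that:
\begin{itemize}
\item[(a1)] $N/K\le M\le KN$, $0<\sigma\le K$, and $x_0$ is deterministic with $\|x_0\|\le K\sqrt N$.
\item[(a2)] $H=H_0OS$, where $O$ is Haar distributed on the $N\times N$ orthogonal group and is independent of $w$. The matrices $H_0$ and $S$ are deterministic, with $\|H_0\|,\|S\|,\|S^{-1}\|\le K$.
\item[(a3)] The moments $m_k=N^{-1}\Tr[(H_0^\T H_0)^k]$ satisfy $m_2-m_1^2\ge1/K$.
\item[(a4)] The support of $q$ is a finite set $\cX$ with at least two points.
\end{itemize}
\end{assumption}

Random $H_0$ and $x_0$ are handled by conditioning. The choice $S=I$ gives the right rotationally invariant ensembles. The simulations of \cite{vasp} use $H=H_{\mathsf w}R^{1/2}$, where $H_{\mathsf w}$ has i.i.d.\ $\mathcal N(0,1/N)$ entries and $R_{ij}=\varrho^{|i-j|}$ with $0\le\varrho<1$. This case is also covered: $H_{\mathsf w}O$ has the law of $H_{\mathsf w}$, the matrix $R$ is well conditioned, and $m_2-m_1^2\to\lim M/N$. Condition (a3) cannot be dropped, because $H^\T H=I$ gives a symbol-by-symbol detector. Under Assumption~\ref{as:model}, we have $m_1\ge m_2/K^2\ge K^{-3}$, and $\hx$ is almost surely unique.

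For a Gaussian postulated likelihood, the output messages of VASP \cite[Algo.~1]{vasp} always have mean $y$ and variance $v_{\mathsf F}$. The algorithm then alternates two steps. The linear step takes a mean vector $\mu$ and precision vectors $\lambda$, one for each level of the survey, and computes
\begin{align}\label{eq:linear}
\Sigma(\lambda)=\bigl(\mathsf D(\lambda)+H^\T H/v_{\mathsf F}\bigr)^{-1},\qquad
\hat\mu=\Sigma(\lambda)\bigl(\lambda\odot\mu+H^\T y/v_{\mathsf F}\bigr).
\end{align}
The denoising step applies a fixed map, coordinate by coordinate, to $\hat\mu$, the diagonals of the matrices $\Sigma(\lambda)$, and the old messages. It returns new messages and the current estimate.

\begin{assumption}[Implementation]\label{as:vasp}
The number of iterations is fixed as $N\to\infty$, and the initialization does not depend on $y$. The precisions are clipped to a fixed compact subset of $(0,\infty)$, and the coordinatewise map is continuous. Every mean vector $a$ that occurs, including $\hat\mu$ and the estimate, satisfies
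\begin{align}\label{eq:ui}
\lim_{L\to\infty}\limsup_{N\to\infty}\PP\Bigl(\frac1N\sum_i a_i^2\,1\{|a_i|>L\}>\eta\Bigr)=0\quad\text{for all }\eta>0.
\end{align}
\end{assumption}

The Gaussian smoothing in the survey makes the coordinatewise map continuous once the variances are clipped. Condition \eqref{eq:ui} holds whenever the empirical law of the entries converges together with its second moment. The SE of \cite{vasp} rests on a hypothesis of this kind.

\subsection{Stable Estimators}

For $\varepsilon\in(0,1]$, write
\begin{align}\label{eq:blur}
w=\sqrt{1-\varepsilon}\,w'+\sqrt\varepsilon\,g,\qquad y'=Hx_0+w',
\end{align}
where $w'$ and $g$ are independent $\mathcal N(0,\sigma^2I_M)$ vectors. The pair $(y,y')$ is exchangeable, and $\|y-y'\|$ is of order $\sqrt{N\varepsilon}$. An \emph{estimator} $f(y)$ is any measurable function of $y$, $H$, $x_0$ and an independent random seed. Access to $x_0$ only makes our lower bounds stronger.

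\begin{definition}\label{def:stable}
A sequence of estimators is \emph{stable} if, for $\varepsilon=1/N$, $\|f(y)-f(y')\|^2/N\to0$ in probability.
\end{definition}

The definition places no restriction on the dependence on $H$. Every map that is $o(\sqrt N)$-Lipschitz in $y$ is stable. If $f_k$ is the degree-$k$ Hermite component of $f$ as a function of $w$, then
\begin{align}\label{eq:hermite}
\E\|f(y)-f(y')\|^2=2\sum_{k\ge0}\bigl(1-(1-\varepsilon)^{k/2}\bigr)\E\|f_k\|^2 .
\end{align}
Hence polynomials in $y$ of degree $o(N)$ with $\E\|f\|^2=O(N)$ are stable.

A chain of $j$ steps of \eqref{eq:blur} with parameter $1/N$ is one step with parameter $1-(1-1/N)^j$. The triangle inequality and a diagonal argument therefore give, for every stable $f$, a sequence $\varepsilon=\varepsilon_N$ with
\begin{align}\label{eq:slow}
N\varepsilon_N\to\infty\quad\text{and}\quad\|f(y)-f(y')\|^2/N\to0\ \text{ in probability}.
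\end{align}

\begin{proposition}\label{pr:vasp}
Suppose that (a1) and Assumption~\ref{as:vasp} hold and that $\|H\|$ is bounded. Then the output of VASP is stable, for any finite number of survey levels.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:vasp}.
\end{IEEEproof}

\section{Distant Low-Lying States}\label{sec:gap}

\subsection{The Gap Theorem}

Define
\begin{align}
U_x(w)=\tfrac12\|w\|^2-\cE(x)=w^\T H(x-x_0)-\tfrac12\|H(x-x_0)\|^2-\sum_i\rho(x_i),\qquad F(w)=\max_xU_x(w).
\end{align}

\begin{theorem}\label{th:gap}
Under Assumption~\ref{as:model}, there are $\delta,c,C>0$ such that, for all large $N$ and all $t\ge0$,
\begin{align}
\PP\bigl(\exists\,x\in\cS_t:\ \dH(x,\hx)\ge\delta N\bigr)\ge1-C\ee^{-ct}-\ee^{-cN}.
\end{align}
More precisely, there is a constant $\kappa\in(0,1]$ such that
\begin{align}\label{eq:kappa}
F(w)-F(0)\ge\kappa N\quad\text{w.o.p.},
\end{align}
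and for any such $\kappa$ one can take $\delta=c_0\kappa^2/\log(\ee/\kappa)$.
\end{theorem}

Thus the most probable vector has a rival that differs in $\Omega(N)$ symbols and whose postulated posterior probability is smaller by only a bounded factor.

\subsection{Proof of the Gap Theorem}

We use the notation
\begin{align}\label{eq:notation}
\tilde H=H_0O,\qquad A=\tilde H^\T\tilde H,\qquad b=\tilde H^\T w,\qquad u_x=S(x-x_0),
\end{align}
and set $B_0(x)=b^\T u_x$ and $B_1(x)=b^\T Au_x$. Note that $H(x-x_0)=\tilde Hu_x$. The proof has five steps.

(S1) \emph{The estimate is correlated with the noise.}
Let $x^\circ$ maximize $U_x(0)$. For each $i$, choose $d_i\ne0$ with $x_i^\circ+d_i\in\cX$. These choices depend on $H$ but not on $w$. Put
\begin{align*}
k_i=|d_i|\,\bigl|[H^\T H(x^\circ-x_0)]_i\bigr|+\tfrac12\|H\|^2d_i^2+\max_\cX\rho-\min_\cX\rho .
\end{align*}
Adding $d_i$ to $x_i^\circ$ for all $i$ in a set $T$ increases $U(w)$ by at least $\sum_{i\in T}(d_i[H^\T w]_i-k_i)$. Choosing the best $T$ gives
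\begin{align}\label{eq:flip}
F(w)-F(0)\ge w^\T H(x^\circ-x_0)+\sum_i\bigl(d_i[H^\T w]_i-k_i\bigr)_+ .
\end{align}
Since $\sum_ik_i^2\le CN$, at least half of the $k_i$ are bounded by a constant. On the event of Lemma~\ref{lem:rip}(i), each $d_i[H^\T w]_i$ is, given $H$, a centered Gaussian of variance at least $c_2\sigma^2$. The right side of \eqref{eq:flip} thus has conditional mean at least $2\kappa N$ for some $\kappa\in(0,1]$. It is $C\sqrt N$-Lipschitz in $w$, so Gaussian concentration proves \eqref{eq:kappa}.

From now on, $\kappa\in(0,1]$ is any constant satisfying \eqref{eq:kappa}. Since $B_0(\hx)=U_{\hx}(w)-U_{\hx}(0)\ge F(w)-F(0)$, we have
\begin{align}\label{eq:B0}
B_0(\hx)\ge\kappa N\quad\text{w.o.p.}
\end{align}

(S2) \emph{A vector field for each candidate.}
Let $\Omega$ range over the matrices $e_ie_j^\T-e_je_i^\T$ with $i<j$, where the $e_i$ are the standard basis vectors. Then
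\begin{align}\label{eq:so}
\sum_\Omega\Omega^2=-(N-1)I,\qquad
\sum_\Omega(v_1^\T\Omega v_2)(v_3^\T\Omega v_4)=(v_1^\T v_3)(v_2^\T v_4)-(v_1^\T v_4)(v_2^\T v_3).
\end{align}
For a function $\psi(O,w)$, let $D_\Omega\psi=\frac{d}{d\theta}\psi(O\ee^{\theta\Omega},w)|_{\theta=0}$. Set
\begin{align*}
s=m_2/m_1^2-1,\qquad\vartheta=s\kappa/4 .
\end{align*}
By (a2) and (a3), $s$ lies between two positive constants that depend only on $K$. For $x\in\cX^N$, define
\begin{align}
a_x&=B_1(x)/m_1+sB_0(x)-(\sigma^2+\vartheta)N,\nonumber\\
V_x&=\tilde H\bigl(a_xu_x-B_0(x)Au_x/m_1\bigr),\nonumber\\
Y_x\psi&=\sum_\Omega(b^\T\Omega u_x)\,D_\Omega\psi+V_x^\T\nabla_w\psi .\label{eq:field}
\end{align}
Let $\psi$ be Lipschitz with compact support. Invariance of the Haar measure and Gaussian integration by parts give
\begin{align}\label{eq:ibp}
\E[Y_x\psi]=\E[J_x\psi],\qquad J_x=\sigma^{-2}w^\T V_x-\Div_wV_x-\sum_\Omega D_\Omega(b^\T\Omega u_x).
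\end{align}
We compute the three terms of $J_x$, using $\nabla_wB_0=\tilde Hu_x$ and $\nabla_wB_1=\tilde HAu_x$:
\begin{align*}
w^\T V_x&=a_xB_0-B_0B_1/m_1=sB_0^2-(\sigma^2+\vartheta)NB_0,\\
\Div_wV_x&=u_x^\T A^2u_x/m_1+s\,u_x^\T Au_x-u_x^\T A^2u_x/m_1=s\,u_x^\T Au_x,\\
\sum_\Omega D_\Omega(b^\T\Omega u_x)&=\sum_\Omega b^\T\Omega^2u_x=-(N-1)B_0 .
\end{align*}
Therefore
\begin{align}\label{eq:J}
\sigma^2J_x=sB_0(x)^2-(\vartheta N+\sigma^2)B_0(x)-\sigma^2s\,u_x^\T Au_x .
\end{align}
The last term is $O(N)$. By \eqref{eq:B0} and the choice of $\vartheta$,
\begin{align}\label{eq:Jlow}
J_{\hx}\ge\frac{s\kappa^2}{2\sigma^2}N^2\quad\text{w.o.p.}
\end{align}

(S3) \emph{Nearby pairs contribute with a fixed sign.}
For $x,\tx\in\cX^N$, define
\begin{align*}
W(x,\tx)=(Y_x-Y_{\tx})(U_x-U_{\tx}).
\end{align*}
Let $\Delta=u_x-u_{\tx}$, $Q_k=\Delta^\T A^k\Delta$ and $\xi_x=b-Au_x$. A bar denotes the average of a quantity over $x$ and $\tx$. We have $\nabla_wU_x=\tilde Hu_x$ and $D_\Omega U_x=\xi_x^\T\Omega u_x$, so
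\begin{align*}
\nabla_w(U_x-U_{\tx})=\tilde H\Delta,\qquad
D_\Omega(U_x-U_{\tx})=\bar\xi^\T\Omega\Delta-(A\Delta)^\T\Omega\bar u .
\end{align*}
Substituting these into \eqref{eq:field} and applying \eqref{eq:so}, we obtain the exact formula
\begin{align}
W={}&(\|b\|^2-\bar B_1)Q_0+(\bar B_0+\bar a)Q_1-\bar B_0Q_2/m_1\nonumber\\
&+(b^\T\Delta)\bigl(-\bar\xi^\T\Delta+s\,\bar u^\T A\Delta-\bar u^\T A^2\Delta/m_1\bigr)
+(b^\T A\Delta)\bigl(-\bar u^\T\Delta+\bar u^\T A\Delta/m_1\bigr).\label{eq:W}
\end{align}
Suppose that $Q_1$ and $Q_2$ are replaced by $m_1Q_0$ and $m_2Q_0$ in the first line. The terms in $\bar B_1$ then cancel. So do the terms in $\bar B_0$, because $(1+s)m_1=m_2/m_1$. What remains is
\begin{align*}
\bigl(\|b\|^2-\sigma^2m_1N-\vartheta m_1N\bigr)Q_0 .
\end{align*}

Given $\omega\in(0,1]$ and $\delta<1/2$, consider the inequalities \eqref{eq:rip1}--\eqref{eq:rip2} of Lemma~\ref{lem:rip} at sparsity level $\tau=2\delta$. Let $Z(O,w)$ be the largest ratio of a left side to the corresponding right side. Suppose that $Z\le2$ and $\dH(x,\tx)\le2\delta N$. Then $b$, $\bar u$ and $\bar\xi$ have norms $O(\sqrt N)$, and $\bar B_0$, $\bar B_1$ and $\bar a$ are $O(N)$. The error of the replacement, the term $(\|b\|^2-\sigma^2m_1N)Q_0$, and the second line of \eqref{eq:W} are all $O(\omega NQ_0)$. The implied constants depend only on $K$ and $\cX$. Hence
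\begin{align*}
W(x,\tx)\le(C_0\omega-\vartheta m_1)NQ_0 .
\end{align*}
Choose $\omega=\min\{1,\vartheta m_1/C_0\}$. Then
\begin{align}\label{eq:sign}
W(x,\tx)\le0\qquad\text{whenever }Z\le2\text{ and }\dH(x,\tx)\le2\delta N .
\end{align}
Finally, take $\delta=c_0\kappa^2/\log(\ee/\kappa)$ with $c_0$ so small that $\delta<1/2$ and $2\delta\log(\ee/2\delta)\le c_3\omega^2$. Lemma~\ref{lem:rip}(ii) gives $Z<1$ w.o.p.

(S4) \emph{Removing the distant pairs.}
Define the gap
\begin{align*}
G=\min\{\cE(x)+\cE(\tx):\dH(x,\tx)>2\delta N\}-2\cE(\hx)\ \ge0 .
\end{align*}
For an integer $j\ge0$, let
\begin{align*}
\Phi=\min\{1,(2-Z)_+\}\cdot\min\{1,(G-j)_+\}.
\end{align*}
This function of $(O,w)$ is Lipschitz and has compact support. Let $\pi_x=\ee^{\beta U_x}/\sum_{\tx}\ee^{\beta U_{\tx}}$, so that $Y_x\pi_x=\beta\sum_{\tx}\pi_x\pi_{\tx}Y_x(U_x-U_{\tx})$. Apply \eqref{eq:ibp} to $\psi=\Phi\pi_x$, sum over $x$, and symmetrize in $x$ and $\tx$:
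\begin{align}\label{eq:sumrule}
\E\Bigl[\Phi\sum_x\pi_xJ_x\Bigr]=\E\Bigl[\sum_x\pi_xY_x\Phi\Bigr]+\frac\beta2\,\E\Bigl[\Phi\sum_{x,\tx}\pi_x\pi_{\tx}W(x,\tx)\Bigr].
\end{align}
By \eqref{eq:sign}, the pairs with $\dH(x,\tx)\le2\delta N$ contribute at most zero to the last term. For every other pair, $\pi_x\pi_{\tx}\le\ee^{-\beta G}$. Since $\Phi\le G$, we get $\beta\Phi\pi_x\pi_{\tx}\le\beta G\ee^{-\beta G}$, which is bounded and tends to zero as $\beta\to\infty$. Letting $\beta\to\infty$ at fixed $N$, dominated convergence yields
\begin{align}\label{eq:limit}
\E[\Phi J_{\hx}]\le\E\Bigl[\max_x|Y_x\Phi|\Bigr].
\end{align}

(S5) \emph{The tail of the gap.}
On $\{Z\le2\}$, the quantities $|J_x|$, $|Y_xU_{\tx}|$ and $|Y_xZ|$ are at most $CN^2$, almost everywhere. The same then holds for $|Y_xG|$, because $G$ is a difference of maxima of sums of two functions $U_{\tx}$. On $\{Z<1\}$, the gradient of $\Phi$ vanishes almost everywhere outside $\{j<G<j+1\}$. Combining \eqref{eq:Jlow} with \eqref{eq:limit} and dividing by $N^2$ gives, uniformly in $j$,
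\begin{align*}
\PP(G\ge j+1)\le C\bigl[\PP(G\ge j)-\PP(G\ge j+1)\bigr]+\ee^{-cN}.
\end{align*}
By induction, $\PP(G\ge j)\le(C/(1+C))^j+\ee^{-cN}$. If $G\le t$, then $\cS_t$ contains two vectors at Hamming distance more than $2\delta N$. One of them is at distance at least $\delta N$ from $\hx$. This proves Theorem~\ref{th:gap}. \hfill$\blacksquare$

\section{Limits of Stable Estimators}\label{sec:hard}

\subsection{Discrete Postulated Priors}

Let $r_D$ be the smallest value of $\E\|f(y)-\hx(y)\|^2/N$ over estimators that are polynomials of degree at most $D$ in $y$. Their coefficients may depend arbitrarily on $H$ and $x_0$.

\begin{theorem}\label{th:hard}
Under Assumption~\ref{as:model}, there are $c,C>0$ such that the following hold for all large $N$.
\begin{itemize}
\item[(i)] For $\varepsilon=1/N$, we have $\PP(\|\hx(y)-\hx(y')\|^2\ge cN)\ge c$. Every stable estimator satisfies
\begin{align*}
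\liminf_{N\to\infty}\PP\bigl(\|f(y)-\hx(y)\|^2\ge cN\bigr)\ge c .
\end{align*}
\item[(ii)] For every $D\ge1$, we have $c-CD/N\le r_D\le C\sqrt{N/D}+\ee^{-cN}$.
\item[(iii)] Let $q$ be uniform on $\cX$, and let $\delta$ be as in Theorem~\ref{th:gap}. For every estimator $f$ and every $\varepsilon\in(0,1]$,
\begin{align}\label{eq:strong}
\PP\bigl(\|f(y')-\hx(y)\|^2\le c_1\delta N\bigr)\le\frac{C\log(2+N\varepsilon)}{\sqrt{N\varepsilon}} .
\end{align}
Every stable estimator satisfies $\PP(\|f(y)-\hx(y)\|^2\le c_1\delta N/2)\to0$.
\end{itemize}
\end{theorem}

The constants do not depend on the estimator. By Proposition~\ref{pr:vasp}, the mean squared distance between VASP and the MAP estimate therefore stays of order $N$ when the number of iterations tends to infinity after $N$. This is so whether or not the 1RSB ansatz holds. Inequality \eqref{eq:strong} holds regardless of computing power: the ML decision cannot be predicted once a fraction $\varepsilon\gg1/N$ of the noise power has been resampled.

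\begin{IEEEproof}
Write $\hx'=\hx(y')$. Since $F(w)$ and $F(w')=U_{\hx'}(w')$ have the same mean,
\begin{align}\label{eq:near}
\E\bigl[F(w)-U_{\hx'}(w)\bigr]=\bigl(1-\sqrt{1-\varepsilon}\bigr)\,\E\bigl[w'^{\T}H(\hx'-x_0)\bigr]\le CN\varepsilon .
\end{align}

(S1) \emph{Part (i).}
Let $\varepsilon=1/N$, and let $\E_g$ denote the average over $g$ only. We use Theorem~\ref{th:gap} at $y'$, Lemma~\ref{lem:rip}(i), and Markov's inequality in \eqref{eq:near}. For suitable constants $t$ and $L$, with probability at least $1/2$ over $(H,w')$, we have $\|w'\|\le C\sqrt N$ and there is a vector $\tx$ with
\begin{align*}
U_{\tx}(w')\ge U_{\hx'}(w')-t,\qquad\|H(\tx-\hx')\|^2\ge c_2\delta N,\qquad\E_g\bigl[F(w)-U_{\hx'}(w)\bigr]\le L .
\end{align*}
Fix such a pair $(H,w')$. The variable $U_{\tx}(w)-U_{\hx'}(w)$ is Gaussian, with mean at least $-t-C$ and variance at least $c_2\delta\sigma^2$. It therefore exceeds $L+1$ with probability at least some constant $p_0>0$. For $r>0$, define
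\begin{align*}
\Gamma=\max\bigl\{U_x(w)-U_{\hx'}(w):\ \|H(x-\hx')\|^2\le rN\bigr\}.
\end{align*}
This function is $\sqrt r$-Lipschitz in $g$, and $\E_g\Gamma\le L$. It exceeds $L+1$ with probability at most $\exp(-1/(2\sigma^2r))$, which is below $p_0/2$ for a small constant $r$.

With total probability at least $p_0/4$, the vector $\tx$ is thus better at $y$ than every vector in the ball that defines $\Gamma$. In that case $\|H(\hx-\hx')\|^2>rN$, which gives the first claim. The second follows, after decreasing $c$, from
\begin{align*}
\|\hx-\hx'\|\le\|\hx-f(y)\|+\|f(y)-f(y')\|+\|f(y')-\hx'\|,
\end{align*}
whose first and last terms on the right have the same law.

(S2) \emph{Part (ii).}
In terms of Hermite components, $Nr_D=\sum_{k>D}\E\|\hx_k\|^2$. Part (i) and \eqref{eq:hermite} with $\varepsilon=1/N$ give $c^2N\le2(D/N)\E\|\hx\|^2+2Nr_D$. This is the lower bound.

For the upper bound, let $F_\beta=\beta^{-1}\log\sum_x\ee^{\beta U_x}$, which is smooth and convex in $w$. Consider the path $w'\cos\theta+g\sin\theta$ for $0\le\theta\le\arcsin\sqrt\varepsilon$. At each $\theta$, its position and velocity are independent $\mathcal N(0,\sigma^2I)$ vectors. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
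\begin{align*}
\E\|\nabla F_\beta(w)-\nabla F_\beta(w')\|\le2\sigma\sqrt\varepsilon\,\E\Tr\nabla^2F_\beta(w)=2\sigma^{-1}\sqrt\varepsilon\,\E\bigl[w^\T\nabla F_\beta(w)\bigr]\le CN\sqrt\varepsilon .
\end{align*}
Letting $\beta\to\infty$ gives $\E\|H(\hx-\hx')\|\le CN\sqrt\varepsilon$. On the event of Lemma~\ref{lem:rip}(i), we have $\|\hx-\hx'\|^2\le C\sqrt N\|H(\hx-\hx')\|$. Hence $\E\|\hx-\hx'\|^2\le CN(\sqrt{N\varepsilon}+\ee^{-cN})$. Now apply \eqref{eq:hermite} with $\varepsilon=1/D$, for which $1-(1-\varepsilon)^{k/2}\ge1-\ee^{-1/2}$ when $k>D$.

(S3) \emph{Part (iii).}
Projection onto a convex set containing $\hx$ does not increase the distance to $\hx$. We may thus assume that $f=f(y')$ lies in the convex hull of $\cX^N$. We may also assume that $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Indeed, an estimator can simulate a larger $\varepsilon$ with its seed, and this reduction only changes $C$. Since $\rho=0$, every $x\in\cX^N$ satisfies
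\begin{align}\label{eq:equi}
\|H(f-x)\|^2-\|H(f-\hx)\|^2=2\bigl(\cE(x)-\cE(\hx)\bigr)+2(y-Hf)^\T H(x-\hx).
\end{align}
Take $t=C\log(2+N\varepsilon)$, and let $\tx\in\cS_t$ be the vector from Theorem~\ref{th:gap}. Split $y-Hf=(y'-Hf)+(y-y')$. These two vectors have norms at most $C\sqrt N$ and $C\sqrt{N\varepsilon}$ w.o.p. Apply Lemma~\ref{lem:proj} with $v$ parallel to $y'-Hf$. Outside an event whose probability is bounded by the right side of \eqref{eq:strong}, we get
\begin{align*}
\|H(f-\tx)\|^2-\|H(f-\hx)\|^2\le2t+C(\eta+\sqrt{\varepsilon_0})N\le c_2\delta N/4,
\end{align*}
provided that the constants $\eta$ and $\varepsilon_0$ are small. Lemma~\ref{lem:rip}(i) then gives
\begin{align*}
c_2\delta N\le\|H(\tx-\hx)\|^2\le2\|H(f-\tx)\|^2+2\|H(f-\hx)\|^2\le4K^4\|f-\hx\|^2+c_2\delta N/2 .
\end{align*}
This proves \eqref{eq:strong} with $c_1=c_2/(9K^4)$. The claim for stable estimators follows from \eqref{eq:slow}.
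\end{IEEEproof}

\subsection{General Postulated Priors under the RSB Ansatz}

In the notation of \cite{vasp}, the 1RSB ansatz describes states with self-overlap $F_{\mathsf x}+H_{\mathsf x,1}$ and mutual overlap $F_{\mathsf x}$, and similarly for $z=Hx$. At zero temperature, arbitrarily many such states lie within $O(1)$ of the optimal cost \cite{mp}. The ansatz has no precise definition in \cite{vasp}, so we formalize the part of it that we need.

\begin{definition}\label{def:rsb}
Replica symmetry is \emph{broken with width $h_{\mathsf x}$} if the following holds for every $k\ge2$ and $\eta>0$. With probability tending to one as $N\to\infty$ and then $t\to\infty$, there are $x^1,\dots,x^k\in\cS_t$ such that
\begin{align*}
\bigl|\|x^i\|^2-\|\hx\|^2\bigr|\le\eta N,\qquad\|x^i-x^j\|^2\ge2(h_{\mathsf x}-\eta)N\quad(i\ne j).
\end{align*}
Width $h_{\mathsf z}$ is defined in the same way, with $Hx^i$, $H\hx$ and $M$ in place of $x^i$, $\hx$ and $N$.
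\end{definition}

For the 1RSB ansatz, these widths are $H_{\mathsf x,1}$ and $H_{\mathsf z,1}$. When they vanish, the saddle point is replica symmetric.

\begin{theorem}\label{th:rsb}
Assume (a1), and let $H$ be any matrix independent of $w$ with $\|H\|\le K$. Let $\rho:\mathbb R\to[0,\infty]$ be finite at some point, and suppose that $\cE$ has a measurable minimizer. Let $f$ be stable and $\eta>0$.
\begin{itemize}
\item[(i)] If replica symmetry is broken with width $h_{\mathsf z}$, then $\PP(\|H(f(y)-\hx)\|^2\le(h_{\mathsf z}-\eta)M)\to0$.
\item[(ii)] If it is broken with width $h_{\mathsf x}$ and $H^\T H\succeq K^{-2}I$, then $\PP(\|f(y)-\hx\|^2\le(h_{\mathsf x}-\eta)N)\to0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:slow}, it suffices to treat $f=f(y')$ with $N\varepsilon\to\infty$. Comparison with a constant vector shows that $\cE(\hx)\le CN$ w.o.p. For fixed $t$, it follows that $\|Hx\|\le C\sqrt N$ on $\cS_t$ w.o.p. On the event in (i), we then also have $\|Hf\|\le C\sqrt N$.

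Take $x^1,\dots,x^k$ from Definition~\ref{def:rsb} with tolerance $\eta'$. Apply Lemma~\ref{lem:proj} with $v$ parallel to $Hf$. It gives $|(Hf)^\T H(x^i-\hx)|\le\eta'M$ for all $i$, outside an event of vanishing probability. Hence $\|H(f-x^i)\|^2\le\|H(f-\hx)\|^2+3\eta'M$. On the other hand,
\begin{align*}
\frac1k\sum_i\|H(f-x^i)\|^2\ge\frac1{2k^2}\sum_{i,j}\|H(x^i-x^j)\|^2\ge\Bigl(1-\frac1k\Bigr)(h_{\mathsf z}-\eta')M .
\end{align*}
For large $k$ and small $\eta'$, these bounds exclude the event in (i). Letting $N\to\infty$ and then $t\to\infty$ proves (i). For (ii), repeat the argument with $v$ parallel to $H(H^\T H)^{-1}f$, whose inner product with $Hx$ is $f^\T x$.
\end{IEEEproof}

Under the SE correspondence of \cite{vasp}, $H_{\mathsf x,1}$ is the average inter-state variance that VASP itself reports. Theorem~\ref{th:rsb}(ii) makes this variance a lower bound on the distance to the MAP estimate. The hypothesis of the theorem does occur with a positive width.

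\begin{corollary}\label{co:many}
Under Assumption~\ref{as:model} with $q$ uniform on $\cX$, replica symmetry is broken with some width $h_{\mathsf z}>0$.
\end{corollary}

\begin{IEEEproof}
Let $\varepsilon=L/N$. Given $y$, draw independent $y^1,\dots,y^k$ such that each pair $(y^i,y)$ has the law of $(y,y')$, and set $x^i=\hx(y^i)$. For $j\ne i$, the vector $x^j$ is a randomized estimator of $x^i$ based on $y$. By \eqref{eq:strong} and Lemma~\ref{lem:rip}(i), all pairs satisfy $\|H(x^i-x^j)\|^2\ge cM$, except with probability $Ck^2\log(2+L)/\sqrt L$. By \eqref{eq:near} and exchangeability, all $x^i$ lie in $\cS_t$, except with probability $CkL/t$.

It remains to compare the norms. Use \eqref{eq:equi} with $f=0$, and apply Lemma~\ref{lem:proj} with $\varepsilon=N^{-1/2}$ and $v$ parallel to $y'$. This shows that $\|Hx\|^2=\|H\hx\|^2+o(N)$ in probability, uniformly on $\cS_t$. Now let $N$, $t$ and $L$ tend to infinity in this order.
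\end{IEEEproof}

\section{The High-SNR Regime}\label{sec:snr}

We now determine the size of the obstruction for matched BPSK detection. For comparison, we use a bit-flipping detector of the type studied in \cite{las}. It starts from $\operatorname{sign}((H^\T H)^{-1}H^\T y)$ and flips one bit at a time, as long as some flip lowers $\cE$ by at least $N^{-1/2}$. The initial cost is $O(N)$ w.o.p., so there are $O(N^{3/2})$ flips and $O(N^3)$ operations in total.

\begin{theorem}\label{th:snr}
Let Assumption~\ref{as:model} hold with $q$ uniform on $\{\pm1\}$, $x_0\in\{\pm1\}^N$, $S=I$, $H_0^\T H_0\succeq K^{-2}I$ and $m_1\to m$. Put $p=\exp(-m/(2\sigma^2))$. For every $\eta\in(0,1)$ there is $\sigma_0>0$ such that the following hold for every fixed $\sigma<\sigma_0$.
\begin{itemize}
\item[(i)] Let $\tx=f(y)$ with $f$ stable, or let $\tx=f(y')$ with $f$ arbitrary and $N\varepsilon\to\infty$. Then $\PP(\|\tx-\hx\|^2\le p^{2+\eta}N)\to0$.
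\item[(ii)] Let $\tx=\hx(y')$ with $\varepsilon=N^{-1/2}$, or let $\tx$ be the output of the bit-flipping detector. Then $\PP(\|\tx-\hx\|^2\le p^{2-\eta}N)\ge1-\eta$ for all large $N$.
\end{itemize}
\end{theorem}

To exponential order, $p$ is the error probability of a single user without interference. At the default parameters of \cite{vasp}, namely $m=2$, $\sigma^2=0.1$ and $N=1000$, we have $Np^2\approx2\times10^{-6}$. The theorem is asymptotic, but it suggests that simulations of this size cannot reveal the obstruction.

\begin{IEEEproof}
Fix $\theta=\eta/8$, and take $\sigma$ small. In this proof, $c$ and $C$ do not depend on $\sigma$, except for the rates implicit in ``w.o.p.'' Put $\omega(\tau)=C\sqrt{\tau\log(\ee/\tau)}$. By Lemma~\ref{lem:rip}(ii), for each small fixed $\tau$, w.o.p.
\begin{align}\label{eq:iso}
\bigl|\|Hd\|^2-m\|d\|^2\bigr|\le\omega(\tau)\|d\|^2\quad\text{for all }d\in\{0,\pm2\}^N\text{ with at most }\tau N\text{ nonzero entries}.
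\end{align}

(S1) \emph{Part (i).}
The vector $b=H^\T w$ has the law of $(\|H_0^\T w\|/\|\zeta\|)\zeta$, where $\zeta\sim\mathcal N(0,I_N)$ is independent of $w$. The scalar factor concentrates exponentially at $\sigma\sqrt m$. Hence, w.o.p., at least $n=\lceil p^{1+3\theta}N\rceil$ indices satisfy $-x_{0,i}b_i\ge(1+\theta)m$. Flip exactly $n$ of these entries of $x_0$. By \eqref{eq:iso}, the resulting vector has
\begin{align*}
U_x(w)\ge2(1+\theta)mn-2(1+\theta/2)mn=\theta mn .
\end{align*}
Since $F(0)=0$, condition \eqref{eq:kappa} holds with $\kappa=\theta mp^{1+3\theta}$. Then $c_1\delta/2\ge p^{2+\eta}$ for small $\sigma$, and Theorem~\ref{th:hard}(iii) proves (i).

(S2) \emph{The error rate of $\hx$.}
Given $H$, the vector $x_0+d$ costs no more than $x_0$ with probability at most $\exp(-\|Hd\|^2/(8\sigma^2))$. Choose $\tau_1$ with $\omega(\tau_1)\le\theta m$, and let $d$ have $k$ nonzero entries. For $k\le\tau_1N$, this probability is at most $p^{(1-\theta)k}$ on the event \eqref{eq:iso}. For larger $k$, it is at most $\exp(-\tau_1N/(2K^2\sigma^2))$. There are at most $\min\{(\ee N/k)^k,2^N\}$ such vectors. A union bound gives $\dH(\hx,x_0)\le p^{1-2\theta}N$ w.o.p.

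(S3) \emph{Few bits are cheap to flip.}
Let $\gamma_i\ge0$ be the increase of $\cE$ when bit $i$ of $\hx$ is flipped, and let
\begin{align*}
\ell_i=\min_{x:\,x_i=-x_{0,i}}\cE(x)-\min_{x:\,x_i=x_{0,i}}\cE(x).
\end{align*}
Then $\gamma_i\ge|\ell_i|$, and almost surely bit $i$ of $\hx$ is wrong exactly when $\ell_i<0$. The vector $v_i=H(H^\T H)^{-1}e_i$ satisfies $H^\T v_i=e_i$ and $\|v_i\|\le K$. Condition on $H$ and on the component of $w$ orthogonal to $v_i$. Then $\ell_i$ is Gaussian with standard deviation $2\sigma/\|v_i\|\ge2\sigma/K$.

For every real $z$, the standard normal density on $[z-1,z+1]$ is at most $C\,\PP(\mathcal N(0,1)>z)^{1-\theta}$. For $a\le\sigma/K$, the conditional probability of $|\ell_i|\le a$ is therefore at most $Ca/\sigma$ times the conditional error probability raised to the power $1-\theta$. Jensen's inequality and (S2) give, for large $N$,
\begin{align}\label{eq:soft}
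\E\,\#\{i:\gamma_i\le a\}\le C(a/\sigma)\,p^{1-3\theta}N .
\end{align}

(S4) \emph{A rough bound on $\dH(\tx,\hx)$.}
We claim that $\dH(\tx,\hx)\le\ee^{-c/\sigma^2}N$ with probability at least $1-\eta/2$. For $\tx=\hx(y')$, this follows from (S2).

For the bit-flipping detector, the number $k_0$ of initial errors has mean at most $N\exp(-1/(2K^2\sigma^2))$. The initial value of $U$ is at least $-C\sqrt{k_0N}$ w.o.p., and flips increase $U$. On the other hand, $H^\T H\succeq K^{-2}I$ implies that every $x$ satisfies
\begin{align*}
U_x(w)\le\sum_i\bigl(2|b_i|-K^{-2}\bigr)_+-K^{-2}\dH(x,x_0).
\end{align*}
The sum has mean at most $\ee^{-c/\sigma^2}N$. Markov's inequality and (S2) prove the claim.

(S5) \emph{Part (ii).}
Let $d=\tx-\hx$ have support $T$ of size $k$. Suppose that $k\in(\tau N,2\tau N]$ for one of the finitely many dyadic numbers $\tau\in[p^{2-\eta}/8,\ee^{-c/\sigma^2}]$. Expanding the quadratic cost and using \eqref{eq:iso} gives
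\begin{align*}
\cE(\tx)-\cE(\hx)=\sum_{i\in T}\gamma_i+\Xi,\qquad
\Xi=\tfrac12\|Hd\|^2-2\sum_{i\in T}\|He_i\|^2,\qquad|\Xi|\le4\omega(2\tau)k .
\end{align*}
For $\tx=\hx(y')$, the left side is $o(N)$ in probability by \eqref{eq:near}. For the bit-flipping detector, the same expansion around $\tx$ gives $\cE(\hx)-\cE(\tx)\ge-kN^{-1/2}+\Xi$. In both cases $\sum_{i\in T}\gamma_i\le9\omega(2\tau)k$, outside an event of vanishing probability.

At least $\tau N/2$ indices then have $\gamma_i\le18\omega(2\tau)$, and this threshold is below $\sigma/K$. By \eqref{eq:soft}, such an event has probability at most $Cp^{1-3\theta}\omega(2\tau)/(\sigma\tau)$. The sum over the dyadic values of $\tau$ is at most $C\sigma^{-1}p^{\eta/2-3\theta}\sqrt{\log(1/p)}$, which is below $\eta/4$ for small $\sigma$. Since $\|d\|^2=4k$, this and (S4) prove (ii).
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

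In the linear models of Assumption~\ref{as:model}, the MAP estimate is nearly tied with distant competitors at every fixed SNR. The winner can change under noise perturbations of norm one. Stable algorithms, including VASP under Assumption~\ref{as:vasp}, are blind to such perturbations and cannot compute the estimate. Agreement between SE fixed points and RSB saddle points is therefore not evidence that an algorithm computes the MAP estimate. This does not affect the value of VASP as an estimator of $x_0$.

We close with three observations. (a) It was asked in \cite{vasp} how much mismatch is needed to produce RSB. For ML detection, in the sense of Definition~\ref{def:rsb}, Corollary~\ref{co:many} shows that none is needed. We have not determined the number of RSB steps, or shown that VASP attains the bounds of Theorem~\ref{th:rsb}. (b) Our lower bounds concern the minimizer and stable algorithms. They do not prevent approximation of the optimal cost to within $o(N)$, and they do not apply to all polynomial-time algorithms. (c) Theorem~\ref{th:gap} uses the finite alphabet and the quadratic loss. Its extension to the $\ell_0$ penalty and to nonlinear output channels is left open.

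\appendices

\section{Stability of VASP}\label{app:vasp}

Run the algorithm on $y$ and on $y'$ with $\varepsilon=1/N$, and mark the second run with primes. Both runs satisfy \eqref{eq:ui}. Call two vectors close if $\|a-a'\|^2/N\to0$ in probability. The vectors $y$ and $y'$ are close, and the initial messages agree. We show that each step preserves closeness.

For the linear step \eqref{eq:linear}, clipping gives $\|\Sigma(\lambda)\|\le C$. Since $\Sigma(\lambda)-\Sigma(\lambda')=\Sigma(\lambda)\mathsf D(\lambda'-\lambda)\Sigma(\lambda')$, this difference has Frobenius norm at most $C\|\lambda-\lambda'\|$. The two diagonals are therefore close. Moreover,
\begin{align*}
\hat\mu-\hat\mu'=\Sigma(\lambda)\bigl[\lambda\odot(\mu-\mu')+H^\T(y-y')/v_{\mathsf F}+(\lambda-\lambda')\odot(\mu'-\hat\mu')\bigr].
\end{align*}
For $a=\mu'$ or $a=\hat\mu'$, and for every $L$,
\begin{align*}
\|(\lambda-\lambda')\odot a\|^2\le L^2\|\lambda-\lambda'\|^2+C\sum_ia_i^2\,1\{|a_i|>L\}.
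\end{align*}
By \eqref{eq:ui}, the vectors $\hat\mu$ and $\hat\mu'$ are close.

For the denoising step, all but an arbitrarily small fraction of the input coordinates lie in a compact set, on which the map is uniformly continuous. For each $\eta>0$, the fraction of output coordinates that differ by more than $\eta$ thus tends to zero in probability. The outputs are bounded or satisfy \eqref{eq:ui}, so they are close. Induction over the finitely many iterations proves Proposition~\ref{pr:vasp}. \hfill$\blacksquare$

\section{Two Useful Lemmas}

The first lemma is a standard restricted isometry estimate. It uses the notation \eqref{eq:notation}, and $\|d\|_0$ is the number of nonzero entries of $d$.

\begin{lemma}\label{lem:rip}
Let Assumption~\ref{as:model} hold, and let $\mathcal D=\{x-\tx:\ x,\tx\in\cX^N,\ x\ne\tx\}$.
\begin{itemize}
\item[(i)] W.o.p., $\|Hd\|^2\ge c_2\|d\|_0$ for all $d\in\mathcal D$.
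\item[(ii)] Let $\omega,\tau\in(0,1]$ be constants with $\tau\log(\ee/\tau)\le c_3\omega^2$. Then, w.o.p.,
\begin{align}\label{eq:rip1}
\|w\|<2K^{3/2}\sqrt N,\qquad\bigl|\|b\|^2-\sigma^2m_1N\bigr|<\omega N,
\end{align}
and every $\Delta=Sd$ with $d\in\mathcal D$ and $\|d\|_0\le\tau N$ satisfies
\begin{align}\label{eq:rip2}
\bigl|\Delta^\T A^k\Delta-m_k\|\Delta\|^2\bigr|<\omega\|\Delta\|^2,\qquad|b^\T A^{k-1}\Delta|<\omega\sqrt N\|\Delta\|,\qquad k=1,2 .
\end{align}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For fixed $d$, the vector $v=OSd/\|Sd\|$ is uniform on the unit sphere.

(i) The matrix $H_0^\T H_0$ has $n\ge m_1N/(2K^2)$ eigenvalues that are at least $m_1/2$. Let $P$ project onto the corresponding eigenspace. For $\theta<1$, we have $\PP(\|Pv\|^2\le\theta n/N)\le(\ee\theta)^{n/2}$ \cite[Lemma~2.2]{dg}. For a small constant $\theta$, this survives a union bound over the at most $|\cX|^{2N}$ differences. Since $\|Sd\|^2$ is at least a constant times $\|d\|_0$, the claim follows.

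(ii) The bounds \eqref{eq:rip1} are Bernstein's inequality for $\|w\|^2$ and $\|b\|^2=\|H_0^\T w\|^2$. Fix $w$ satisfying them. After normalization, the quantities in \eqref{eq:rip2} are centered functions of $v$ whose Lipschitz constants depend only on $K$. By concentration on the sphere \cite[Ch.~5]{vershynin}, each inequality fails with probability at most $2\exp(-c\omega^2N)$, where $c$ depends only on $K$. There are at most $(\ee|\cX|^2/\tau)^{\tau N}$ relevant differences. A union bound finishes the proof when $c_3$ is small.
\end{IEEEproof}

The second lemma says that low-lying states have almost equal projections on any direction chosen from $y'$. It is a zero-temperature form of the convexity argument for self-averaging used in \cite{gg}.

\begin{lemma}\label{lem:proj}
Let $H$ be independent of $(w',g)$, and let $\rho$ be bounded below. Let $v\in\mathbb R^M$ be a unit vector that depends only on $y'$, $H$, $x_0$ and an independent seed. For $t,\eta,\Lambda>0$, put $\mathcal B=\{x:\|Hx\|\le\Lambda\sqrt N\}$. Then
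\begin{align*}
\PP\bigl(\exists\,x,\tx\in\cS_t\cap\mathcal B:\ v^\T H(x-\tx)\ge\eta\sqrt N\bigr)\le\frac{7\Lambda t}{\eta^2\sigma\sqrt{N\varepsilon}} .
\end{align*}
\end{lemma}

\begin{IEEEproof}
Condition on $H$, $w'$, the seed, and the component of $g$ orthogonal to $v$. Then $w=w_*+\zeta v$, where $w_*$ is fixed and $\zeta\sim\mathcal N(0,\sigma^2\varepsilon)$. We may assume that some point of $\mathcal B$ has finite cost. The function $\phi(\zeta)=\sup_{x\in\mathcal B}U_x(w_*+\zeta v)$ is then finite and convex. Its slopes lie in an interval of length $2\Lambda\sqrt N$.

Let $h=4t/(\eta\sqrt N)$ and $\Theta(\zeta)=\phi(\zeta+h)+\phi(\zeta-h)-2\phi(\zeta)\ge0$. On the event in the lemma, using $x$ at $\zeta+h$ and $\tx$ at $\zeta-h$ gives $\Theta(\zeta)\ge h\eta\sqrt N-2t=2t$. Also,
\begin{align*}
\int_{\mathbb R}\Theta(\zeta)\,d\zeta=h^2\bigl(\phi'(+\infty)-\phi'(-\infty)\bigr)\le2\Lambda\sqrt N\,h^2 .
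\end{align*}
The density of $\zeta$ is at most $(2\pi\sigma^2\varepsilon)^{-1/2}$. Markov's inequality bounds the probability by $16\Lambda t/(\eta^2\sigma\sqrt{2\pi N\varepsilon})$, which proves the lemma.
\end{IEEEproof}

\end{document}
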